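# Finding the End of the Smoothing Path Is PSPACE-Hard, Even with One Negative Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Chen–Mangasarian method replaces the plus function by a twice integrated probability density with a scale parameter $\beta$. For an affine mixed complementarity problem (MCP) with finite bounds, the smooth equation has a unique solution for large $\beta$, and the solutions connected to it lead to solutions of the MCP as $\beta\to0$. We prove that deciding where this path ends is PSPACE-hard for every positive, piecewise continuous density with finite mean. The hard MCPs have exactly three solutions, all known in advance. They are the optimality conditions of box-constrained quadratic programs with one negative eigenvalue. With two negative eigenvalues, hardness persists when the path has no turning points and every Newton matrix on it can be diagonally scaled to a positive definite matrix with condition number below an absolute constant. For densities with finite third moment, including that of the neural network (softplus) function, the matrix of the MCP is the symmetric Hessian itself. For other densities we multiply its rows by positive numbers. This also covers the central path of nonmonotone linear complementarity problems. The data have polynomial length but widely different magnitudes.

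## 1 Introduction

The mixed complementarity problem with bounds $0$ and $u>0$ asks for $x,a,b\in R^n$ such that

$$F(x)-a+b=0,\qquad 0\le x\perp a\ge0,\qquad 0\le u-x\perp b\ge0. \tag{1}$$

We take $F(x)$ affine with matrix $M$, and call $x$ a solution, since it determines $a$ and $b$. Both complementarity conditions are equations in the plus function $(z)_+=\max\{z,0\}$. Chen and Mangasarian [9] replaced this function by $\hat p(z,\beta)=\mathbb E(z-\beta\xi)_+$, where $\xi$ has a probability density $d$. This turns (1) into the smooth system

$$R(x,a,b,\beta):=\begin{bmatrix}F(x)-a+b\\ x-\hat p(x-a,\beta)\\ u-x-\hat p(u-x-b,\beta)\end{bmatrix}=0, \tag{2}$$

which they solved by Newton's method while reducing $\beta$. Their existence theorem for (2) assumes that $F$ is monotone. Their computations also succeeded on nonmonotone models, and they proposed the extension to nonconvex problems as a subject for research.

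Much is now known about following the solutions of such systems under monotonicity or $P$-matrix hypotheses [6, 8]. For one density there are polynomial iteration bounds [10, 20]. Without such hypotheses the bounded problem can still be solved by homotopy methods [4], but it may have several solutions, and new questions arise. Which solution does smoothing select? Can it be found without tracing the path? Does it help if the problem is almost monotone, or if the path never turns back and its Newton matrices are well conditioned?

We show that the selection is as hard as any problem solvable in polynomial space, even under these favorable conditions. The results hold for every density satisfying assumptions (A1)–(A3) of [9], recalled in Section 2. Our problems have the form $F(x)=D(Qx+q)$, with $Q$ symmetric and $D$ positive diagonal. Thus (1) states the first order conditions for minimizing $\frac12x^TQx+q^Tx$ over the box. Each problem has exactly three solutions, which are supplied with it.

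- If $Q$ has **one negative eigenvalue**, it is PSPACE-hard to decide at which solution the path ends (Theorem 4.1). With suitable $D$, the same is true for every continuous curve in a neighborhood $\|R\|_\infty\le c\beta$ that starts at large $\beta$. Here $c>0$ depends only on $d$.
- If $Q$ may have **two negative eigenvalues**, this is so even when the path is a smooth function of $\beta$ and its Newton matrices are uniformly well conditioned after diagonal scaling (Theorem 5.1).

For the statements about the path itself we can take $D=I$ whenever $d$ has a finite third moment. This includes the logistic density used in the computations of [9]. With no negative eigenvalue and a unique solution, the end of the path is computable in polynomial time [16]. So one negative eigenvalue separates the easy case from the hard one.

The closest earlier results concern other paths. Goldberg, Papadimitriou and Savani [15] proved PSPACE-completeness for the linear homotopy of Brouwer functions, the Harsanyi–Selten procedure and the Lemke–Howson algorithm, and suggested that this is a general principle. Goldberg [14] treated the path in the planar Sperner lemma. Related results for the simplex method are in [1, 13]. In the homotopies of [15] the parameter moves the data. In (2) the data are fixed, and the parameter only rounds corners, by a function that the reduction cannot choose. We know of no earlier hardness result for this path, or for a well conditioned path without turning points. The theorem of Pardalos and Vavasis [17] on one negative eigenvalue concerns global minimization, which is trivial for our problems.

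We borrow several devices. Simulating a circuit by quadratic penalties with geometrically decreasing weights comes from [12]. Encoding formulas by narrow planar mazes goes back to [3], and is also related to [14]. Encoding them by permutations of five objects is due to Barrington [2], and at the level of PSPACE to Cai and Furst [7].

In Section 2 we define the path. In Section 3 we construct quadratic programs in which one variable, moved only by the smoothing, acts as a clock and steers a few nonconvex variables through exponentially many prescribed steps. In Section 4 these steps draw a maze for one variable. In Section 5 they permute five local minima in the plane. Section 6 treats linear complementarity problems and the central path. Two technical lemmas are proved in the appendices.

We write $\langle s\rangle=\min\{1,(s)_+\}$. Scalar functions act on vectors componentwise. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. Polynomial time refers to the binary length of rational data. The density is fixed, and finitely many constants depending on it are built into our algorithms. They never evaluate the density.

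## 2 The Smoothing Path

As in [9], we assume the following.

**(A1)** $d$ is a probability density that is piecewise continuous with finitely many pieces.

**(A2)** $\mu_1:=\mathbb E|\xi|<\infty$.

**(A3)** $d$ is positive everywhere.

The moment $\mu_3:=\mathbb E|\xi|^3$ may be infinite. The derivative of $p=\hat p(\cdot,1)$ is the distribution function of $\xi$. Hence $p$ is a convex, increasing $C^1$ bijection from $R$ to $(0,\infty)$. Define $\psi$ and $\psi_\beta$ on $(0,\infty)$ by

$$\psi(p(z))=\mathbb E(\xi-z)_+=p(z)-z+\mathbb E\xi,\qquad \psi_\beta(r)=\beta\psi(r/\beta).$$

**Lemma 2.1**

*(1) $\psi$ is positive, convex and $C^1$, with $\psi'<0$. Both $\psi(r)$ and $|\psi'(r)|$ tend to $\infty$ as $r\to0$.*

*(2) If $r\ge2\mu_1$, then $\psi(r)\le\mu_1$ and $\psi(r)\le4\mu_3/r^2$.*

*(3) For scalars $x$ and $a$, we have $x=\hat p(x-a,\beta)$ if and only if $x>0$ and $a=\psi_\beta(x)-\beta\,\mathbb E\xi$.*

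**Proof** (1) We have $\psi'(p(z))=1-1/p'(z)$, and $p'$ increases from $0$ to $1$. Also $\mathbb E(\xi-z)_+\to\infty$ as $z\to-\infty$.

(2) Since $r=p(z)\le(z)_++\mu_1$, we get $z\ge r/2$. For positive $z$, $(\xi-z)_+\le\min\{|\xi|,|\xi|^3/z^2\}$.

(3) Put $z=(x-a)/\beta$. The equation reads $x=\beta p(z)$, and then $a=\beta(p(z)-z)$. ◻

By (3), system (2) is equivalent to

$$F_i(x)=\psi_\beta(x_i)-\psi_\beta(u_i-x_i),\qquad 0<x_i<u_i,\qquad i=1,\dots,n. \tag{3}$$

Let $Z$ be the set of pairs $(x,\beta)$ with $\beta>0$ that satisfy (3). Eliminating $a$ and $b$ from the Newton equation for (2) leaves the *Newton matrix*

$$J=M+\mathrm{diag}\big(|\psi'(x_i/\beta)|+|\psi'((u_i-x_i)/\beta)|\big). \tag{4}$$

Fix a positive integer $\beta_1$ with $|\psi'(1/\beta_1)|\ge9$. For the logistic density $\psi(r)=-\log(1-e^{-r})$, and $\beta_1=10$ will do. Let $\mathcal N\supset Z$ be the set of pairs $(x,\beta)$ for which

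$$\|R(x,a,b,\beta)\|_\infty\le\beta/(12\beta_1)$$

for some $a$ and $b$. Subtract the second residual in (2) from both $x_i$ and $a_i$, treat the third residual likewise, and apply Lemma 2.1(3). This shows that on $\mathcal N$

$$F_i(x)=\psi_\beta(x_i+r_1)-\psi_\beta(u_i-x_i+r_2)+r_3,\qquad |r_1|,\ |r_2|,\ |r_3|/3\le\frac{\beta}{12\beta_1}, \tag{5}$$

where both arguments of $\psi_\beta$ are positive.

**Proposition 2.1** *For all large $\beta$, equation (3) has exactly one solution. These solutions lie in one connected component $\mathcal P$ of $Z$, and $\mathcal P$ contains points with every $\beta>0$. If $(x,\beta)\in\mathcal N$ and $\beta\to0$, every accumulation point of $x$ solves (1).*

**Proof** The map $x_i\mapsto x_i-\psi_\beta(x_i)+\psi_\beta(u_i-x_i)$ is an increasing bijection from $(0,u_i)$ to $R$. Let $T_\beta$ be its inverse, applied componentwise. Then (3) is the fixed point equation $x=T_\beta(x-F(x))$ on the closed box, and the right side is continuous in $(x,\beta)$. So solutions exist, and the part of $Z$ over a compact interval of $\beta$ is compact.

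For large $\beta$, Lemma 2.1(1) makes $J$ positive definite on the whole open box. The solution is then unique and continuous in $\beta$. Browder's theorem [5] states that the fixed points of a continuous family of self-maps of a compact convex set, indexed by a compact interval, contain a connected set that meets both ends of the interval. This gives the second assertion.

Finally, by (5) and Lemma 2.1(2), an accumulation point lies in the box, has $F_i\le0$ if $x_i>0$, and has $F_i\ge0$ if $x_i<u_i$. ◻

**Definition 2.1** *We call $\mathcal P$ the* smoothing path. *It* ends at *$x^*$ if $x\to x^*$ whenever $(x,\beta)\in\mathcal P$ and $\beta\to0$.*

## 3 A Class of Quadratic Programs

Our construction has two inputs. The first is an exponentially long list of instructions.

**Definition 3.1** *A* script *is a sequence $\theta^0,\dots,\theta^T\in\{0,1\}^r$, where $T\ge2$ is a power of two. It is given by a Boolean circuit that computes $\theta^\tau$ from the binary digits of $\tau$.*

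The next lemma reads a script from one real number. Its proof is in Appendix 1.

**Lemma 3.1** *From a script one can construct in polynomial time rational affine functions $L_1,\dots,L_N$ with the following properties. Define*

$$y_i(t)=\langle L_i(t,y_1(t),\dots,y_{i-1}(t))\rangle,\qquad i=1,\dots,N, \tag{6}$$

*and let $\theta(t)$ consist of the last $r$ of these values.*

*(1) $\theta(t)$ depends only on $s=T\langle2-8t\rangle$. For $\tau\le s\le\tau+1$ it equals $(1-\lambda)\theta^\tau+\lambda\theta^{\tau+1}$, where $\lambda$ is continuous in $s$ and rises from $0$ to $1$.*

*(2) At $t=0$, each of the last $r$ functions $L_i$ takes the value $-1$ or $2$.*

Thus the script runs from beginning to end as $t$ decreases from $1/4$ to $1/8$. The second input says how the instructions act.

**Definition 3.2** *A* spline potential *is a function of $v\in R^k$ and $\theta\in R^r$ of the form*

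$$V(v,\theta)=g(v,\theta)+\tfrac12\sum_jc_j\,(\ell_j(v,\theta))_+^2, \tag{7}$$

*where $g$ is a quadratic polynomial, the $\ell_j$ are affine, $c_j>0$, and all coefficients are rational.*

Negative coefficients $c_j$ give nothing new, since $-(\ell)_+^2=(-\ell)_+^2-\ell^2$. By rescaling we assume that $|\ell_j|\le1$ on $[-1,2]^{k+r}$. We shall need the following lower estimate of the Hessian in $v$:

$$V''_\eta(v,\theta)=\nabla^2_{vv}g+(1-\eta)\sum_{j:\ \ell_j(v,\theta)\ge\eta}c_j\nabla_v\ell_j^T\nabla_v\ell_j. \tag{8}$$

Let a script, a spline potential and a rational tolerance $0<\eta<1/2$ be given. Put

$$G(w,v,\theta)=g(v,\theta)+\tfrac12\sum_jc_j(w_j+\ell_j(v,\theta))^2.$$

The minimum of $G$ over $w$ in the unit cube is attained at $w_j=\langle-\ell_j\rangle$, and there $\nabla_vG=\nabla_vV$.

Our variables are $z=(t,y,w,v)\in[0,1]^n$, and $\theta$ now denotes the last $r$ components of $y$. The objective function is

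$$f(z)=\tfrac12t^2+t+\tfrac12\sum_{i=1}^N\delta^i\big(y_i-L_i(t,y)\big)^2+\epsilon\,G(w,v,\theta). \tag{9}$$

To fix the parameters, choose an integer $\Lambda$ of polynomial length that is at least $n$, $\|\nabla^2g\|_2$ and every $1/c_j$. Let it also bound, on $[-1,2]^n$ and in the infinity norm, the values and the Lipschitz constants of the $L_i$, of $\nabla G$ and of $\nabla_vV$. Set

$$\delta=\frac{\eta^2}{16\Lambda^{N+6}},\quad \epsilon=\delta^{N+1},\quad \eta'=\frac{\epsilon\eta^2}{8\Lambda^2},\quad S_1=\Big\lceil\frac{C\Lambda\beta_1^2}{\eta'^2}\Big\rceil,\quad S_2=\Big\lceil\frac{C\Lambda S_1^4}{\eta'^2}\Big\rceil, \tag{10}$$

where $C$ is a large integer depending only on $d$. All these numbers have polynomial length.

Now put $x_i=u_iz_i$, where

- $u_i=1$ for $t$,
- $u_i=S_1^2$ for the components of $v$,
- $u_i=S_2^2$ for the components of $y$ and $w$.

Let $Qx+q$ be the gradient of $f$ with respect to $x$, and let $F(x)=D(Qx+q)$. In the *scaled version* $D_{ii}=u_i^{3/2}$. In the *symmetric version*, used only when $\mu_3<\infty$, we take $D=I$. Equation (3) becomes

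$$\frac{\partial f}{\partial z_i}=\gamma_i(z_i)-\gamma_i(1-z_i),\qquad \gamma_i(s)=\frac{u_i}{D_{ii}}\psi_\beta(u_is). \tag{11}$$

If $u_is\ge2\mu_1\beta$, Lemma 2.1(2) bounds $\gamma_i(s)$ by $\mu_1\beta/\sqrt{u_i}$ in the scaled version, and by $4\mu_3\beta^3/(u_is^2)$ in the symmetric version. Hence, for $C$ large,

$$\gamma_i(s)\le\eta'\ \text{ for } s\ge\eta',\qquad\begin{cases}\text{for } v, & \text{if }\beta\le\beta_1,\\ \text{for } y \text{ and } w,& \text{if }\beta\le S_1^2.\end{cases} \tag{12}$$

So while smoothing still moves $t$, it is already negligible for all the other variables.

We say that a number $s$ is *$\alpha$-stationary for $h$* if

$$-\alpha\le s\le1+\alpha,\qquad h\le\alpha\ \text{ when } s\ge\alpha,\qquad h\ge-\alpha\ \text{ when } s\le1-\alpha.$$

Dividing $h$ by $\lambda\in(0,1]$ replaces $\alpha$ by $\alpha/\lambda$. Changing $h$ by at most $e$ replaces $\alpha$ by $\alpha+e$. Moreover,

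$$s\text{ is }\alpha\text{-stationary for }s-L\quad\Longrightarrow\quad|s-\langle L\rangle|\le\alpha. \tag{13}$$

Indeed, $s>\langle L\rangle+\alpha$ gives $L\ge s-\alpha>\langle L\rangle$. Then $\langle L\rangle=1$ and $s>1+\alpha$, which is excluded. The other inequality is symmetric.

**Proposition 3.1** *Both versions have the following properties.*

*(1) For fixed $v$, the function $f$ is strictly convex. Hence $Q$ has at most $k$ negative eigenvalues.*

*(2) If $(x,\beta)\in Z$ and $\beta\ge\beta_1$, then $t>1/4$.*

*(3) If $(x,\beta)\in Z$ and $\beta\le S_1^2$, then $\|\theta-\theta(t)\|_\infty\le\eta$. If also $\beta\le\beta_1$, each $v_i$ is $\eta$-stationary for $\partial V(v,\theta(t))/\partial v_i$.*

*(4) Every solution of the MCP has $t=0$. The map $x\mapsto v$ is a bijection from these solutions to the Karush–Kuhn–Tucker (KKT) points of $V(\cdot,\theta^T)$ on $[0,1]^k$. For rational $v$ its inverse is computable in polynomial time.*

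*In the scaled version, (2) for $\beta=\beta_1$ and (3) for $\beta\le\beta_1$ hold with $\mathcal N$ in place of $Z$.*

**Proof** (1) Let $W$ be diagonal, with entry $1$ for $t$, entry $\delta^{i/2}$ for $y_i$, and entry $\epsilon^{1/2}$ for $w$ and $v$. The terms of (9) other than $\epsilon G$ contribute $(I-L')^T(I-L')$ to the $(t,y)$ block of $W^{-1}\nabla^2fW^{-1}$. Here $L'$ is strictly lower triangular, with entries of size at most $\Lambda\sqrt\delta$. The contributions of $\epsilon G$ to rows or columns of $\theta$ are also at most $\Lambda\sqrt\delta$. Therefore

$$\left\|W^{-1}\nabla^2f\,W^{-1}-\begin{bmatrix}I&0\\0&G''\end{bmatrix}\right\|_2\le4\Lambda^2\sqrt\delta\le\frac\eta\Lambda, \tag{14}$$

where $G''$ is the Hessian of $G$ in $(w,v)$. The $w$ block of $G''$ is $\mathrm{diag}(c_j)\succeq I/\Lambda$, and (1) follows.

(2) On $[-1,2]^n$ we have $|\partial f/\partial t-t-1|\le2\Lambda^3\delta\le1/2$. If $t\le1/4$, the left side of the equation for $t$ in (3) or (5) is therefore less than $2$. By convexity of $\psi$, the right side is at least

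$$\psi_\beta(\tfrac13)-\psi_\beta(\tfrac23)-\tfrac14\ \ge\ \tfrac13\big|\psi'(\tfrac2{3\beta})\big|-\tfrac14\ >\ 2.$$

This proves (2), together with its extension to $\mathcal N$.

(3) By (11) and (12), each component of $y$ and $w$ is $2\eta'$-stationary for the corresponding partial derivative of $f$. So is each component of $v$ when $\beta\le\beta_1$. In the scaled version this remains true on $\mathcal N$ for $\beta\le\beta_1$. Indeed, in the variables $z$ the errors $r_1,r_2$ of (5) are divided by $u_i$ and the error $r_3$ by $\sqrt{u_i}$, which makes them at most $\eta'$.

From (9),

$$\delta^{-i}\,\partial f/\partial y_i=y_i-L_i(t,y)+e_i,\qquad|e_i|\le3\Lambda^3\delta.$$

By (13), $|y_i-\langle L_i(t,y)\rangle|\le4\Lambda^3\delta$. Comparison with (6) and induction on $i$ give

$$\|y-y(t)\|_\infty\le4\Lambda^{N+3}\delta\le\eta/(4\Lambda).$$

Next, $\partial f/\partial w_j=\epsilon c_j(w_j+\ell_j)$. So (13) gives $|w_j-\langle-\ell_j\rangle|\le2\eta'\Lambda/\epsilon\le\eta/(4\Lambda)$. Consequently

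$$\|\nabla_vG(w,v,\theta)-\nabla_vV(v,\theta(t))\|_\infty\le\eta/2.$$

Since $\nabla_vf=\epsilon\nabla_vG$ and $2\eta'/\epsilon\le\eta/2$, assertion (3) follows.

(4) Fix $v\in[0,1]^k$ and minimize $f$ over the other variables. The minimizer is unique by (1), and it is computable in polynomial time [16]. It has $t=0$, because $\partial f/\partial t>0$ on the cube. The estimate of $y-y(t)$ in (3) applies to it, and $y_i=\langle L_i(0,y)-e_i\rangle$. By Lemma 3.1(2), this forces $\theta=\theta^T$ exactly. Also $w_j=\langle-\ell_j\rangle$, so $\nabla_vf=\epsilon\nabla_vV(v,\theta^T)$. The solutions of the MCP are exactly those minimizers that also satisfy the KKT conditions in $v$. ◻

We next estimate the Newton matrix.

**Proposition 3.2** *There are constants $\eta_0,\kappa>0$, depending only on $V$, with the following property. Let $\eta\le\eta_0$ and $(x,\beta)\in Z$. Suppose that $\beta\ge S_1^2$ or that $V''_\eta(v,\theta)\succeq\frac12I$. Then positive scalings of the rows and columns turn $J$ into a symmetric positive definite matrix with condition number at most $\kappa$.*

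**Proof** Let $B$ be diagonal, with

$$B_{ii}=\big(|\gamma_i'(z_i)|+|\gamma_i'(1-z_i)|\big)/W_{ii}^2.$$

By (4) and (11), $J$ is a row and column scaling of $K=W^{-1}\nabla^2fW^{-1}+B$. Write $B_j$ for the entry belonging to $w_j$, and $B_v$ for the block belonging to $v$. Put $\omega_j=B_j/(c_j+B_j)$. The quadratic form of the $(w,v)$ block of $\mathrm{diag}(I,G'')+B$ is

$$\sum_j(c_j+B_j)\big(\Delta w_j+(1-\omega_j)\nabla_v\ell_j\Delta v\big)^2+\Delta v^TH\Delta v, \tag{15}$$

where

$$H=\nabla^2_{vv}g+\sum_j\omega_jc_j\nabla_v\ell_j^T\nabla_v\ell_j+B_v.$$

We claim that $H\succeq\frac12I$.

Case 1: $\beta\ge S_1^2$. For a component of $v$ we have $|\gamma_i'(z_i)|\ge S_1|\psi'(1)|\ge\Lambda+1$, if $C$ is large. This gives the claim.

Case 2: $\beta<S_1^2$. Suppose that $\ell_j\ge\eta$, and let $\gamma$ be the function in (11) belonging to $w_j$. Then $\gamma(w_j)\ge\epsilon c_j\eta\ge2\eta'$, so $w_j<\eta'$ by (12). By convexity,

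$$|\gamma'(w_j)|\ge\frac{\gamma(w_j)-\gamma(\eta')}{\eta'}\ge\frac{\epsilon c_j\eta}{2\eta'}\ge\frac{\epsilon c_j}\eta.$$

Hence $\omega_j\ge1-\eta$ for these $j$, and $H\succeq V''_\eta\succeq\frac12I$.

It follows that (15) is at least $2\alpha\|(\Delta w,\Delta v)\|_2^2$, for some $\alpha\in(0,\frac12)$ depending only on $V$. Take $\eta_0=\alpha$. By (14), $K\succeq\alpha I$, and $\|K-B\|_2\le A$ for some $A\ge1$ depending only on $V$. Therefore

$$\frac{\alpha}{\alpha+A+1}(I+B)\preceq K\preceq A(I+B).$$

Scaling by $(I+B)^{-1/2}$ on both sides completes the proof. ◻

## 4 Problems with One Negative Eigenvalue

We reduce from the evaluation of a quantified Boolean formula $\Psi$, which is PSPACE-complete [19]. We may assume that its prefix is $\exists\forall\cdots\exists\forall$, of length $m$. Two levels of NAND gates form an OR of two ANDs. So $\Psi$ is the value of a complete binary tree of NAND gates of depth $m$, in which each leaf can be evaluated in polynomial time.

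A *picture* is a rectangular array of signs. A *chain* is a sequence of cells of one sign, each sharing an edge with the next.

**Lemma 4.1** *There is a picture of height $2m+1$ and length $2^{m+2}-3$, any cell of which can be computed from $\Psi$ in polynomial time, with the following property. If $\Psi$ is true, a positive chain joins its first and last columns. If $\Psi$ is false, a negative chain joins its top and bottom rows.*

**Proof** We construct such a picture for each node of the tree. A leaf gets one cell, which is positive exactly when the leaf is true.

For an internal node, place the pictures of its children side by side, with a positive column between them, and then reverse all signs. If both children are true, the result has a negative chain from left to right. Otherwise it has a positive chain from top to bottom.

Surround the result by a frame one cell thick. Make the top and bottom of the frame positive and its two sides negative. Make the upper left and lower right corners positive, and the other two corners negative.

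A negative inner chain joins the two sides, and hence the lower left and upper right corners. A positive inner chain joins the top and bottom, and hence the upper left and lower right corners. This is the required property for a NAND gate. A cell is computed by descending the tree. ◻

**Theorem 4.1** *Let $d$ satisfy (A1)–(A3). There is a polynomial time algorithm that maps $\Psi$ to an MCP (1) with rational data and $F(x)=D(Qx+q)$, where $Q$ is symmetric and $D$ is positive diagonal, such that the following hold.*

*(1) $Q$ has exactly one negative eigenvalue.*

*(2) The MCP has exactly three solutions $x^+,x^0,x^-$, and the algorithm outputs them.*

*(3) The smoothing path ends at $x^+$ if $\Psi$ is true, and at $x^-$ if $\Psi$ is false.*

*(4) Along every continuous curve in $\mathcal N$ that starts with $\beta\ge\beta_1$ and has $\beta\to0$, the point $x$ converges to that same solution.*

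*If $\mu_3<\infty$, there is also an algorithm that achieves (1)–(3) with $D=I$.*

**Proof** Let $h=2m+3$ and $T=2^{m+2}$. We form a picture with rows $0,\dots,h$, counted upward, and columns $0,\dots,T$.

- The picture of Lemma 4.1 occupies rows $1,\dots,h-2$, starting in column $1$.
- Row $0$ is negative.
- Row $h-1$ is negative, except in column $0$.
- All remaining cells are positive.

Let $\theta^\tau_j=1$ if the cell in row $j$ and column $\tau$ is positive, and let $\theta^\tau_j=0$ otherwise. This is a script.

Take $k=1$, and write $\nu=(4h+4)v$ and $\chi_j=2\theta_j-1$. Let $V$ be a spline potential whose derivative in $v$ is

$$\phi=\chi_0+\sum_{j=1}^h\big[(\nu-4j-\chi_{j-1})_+-(\nu-4j-\chi_j)_+\big].$$

It is obtained by integrating term by term. For $\theta$ in the unit cube, $\phi$ equals $\chi_j$ on $[4j+1,4j+3]$. On $[4j-1,4j+1]$, with $1\le j\le h$, it moves monotonically from $\chi_{j-1}$ to $\chi_j$. If these two values are $1$ and $-1$ in either order, it is linear there and vanishes at $\nu=4j$.

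Apply the construction of Section 3, in either version, with $\eta=1/(4h+4)$.

*The solutions.* Column $T$ has three sign changes. So $V(\cdot,\theta^T)$ has exactly three KKT points, at $\nu=4$, $4h-4$ and $4h$. Let $x^+$, $x^0$ and $x^-$ be the corresponding solutions given by Proposition 3.1(4). This proves (2). The KKT points of a convex program form a convex set, so $Q$ is not positive semidefinite. With Proposition 3.1(1), this proves (1).

*Projection to the plane.* Map $x$ to $(s,\nu)$, where $s=T\langle2-8t\rangle$. Regard $\phi$, evaluated at $\theta(t)$, as a function of $(s,\nu)$. It equals $-1$ for $\nu\le3$ and $1$ for $\nu\ge4h+1$.

By Proposition 3.1(3), a point of $Z$ with $\beta\le\beta_1$ therefore projects into the rectangle $[0,T]\times[0,4h+4]$, at a point where $|\phi|\le\eta$. If $\beta=\beta_1$, then $s=0$ by Proposition 3.1(2). Column $0$ has only one sign change, so in this case $3<\nu<5$. We call this segment of the left side the *entrance*.

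*A fence.* Represent the cell in column $\tau$ and row $j$ by the point $(\tau,4j+2)$. Along the segment between two adjacent cells of equal sign, $|\phi|=1$. A chain thus gives a polygonal arc that the projected points cannot meet.

If $\Psi$ is true, there is a positive chain from column $0$ to column $T$ within rows $1,\dots,h-2$. The entrance lies below its left end. Of the three solutions, only $x^+$ projects below its right end.

If $\Psi$ is false, there is a negative chain that starts in column $0$, runs along row $0$, crosses the picture of Lemma 4.1, and runs along row $h-1$ to column $T$. The entrance lies above its left end. Only $x^-$ projects above its right end.

In both cases we may take the arc to be simple and to meet the boundary of the rectangle only at its ends. By the Jordan curve theorem, it divides the rest of the rectangle into two relatively open parts. Let $\Omega$ be the part containing the entrance.

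*The end of the path.* Consider the points of $Z$ that have $\beta\ge\beta_1$ or project into $\Omega$. They form an open and closed subset of $Z$, because points with $\beta\le\beta_1$ avoid the arc and points with $\beta=\beta_1$ project into $\Omega$. This subset contains $\mathcal P$.

By Proposition 2.1, an accumulation point of $\mathcal P$ at $\beta=0$ is a solution whose projection lies in the closure of $\Omega$. There is only one such solution, which proves (3).

For (4), use the scaled version, and apply the same argument to the part of the curve after the last point at which $\beta=\beta_1$. ◻

## 5 Paths without Turning Points

In a maze the path may have to reverse its direction in $\beta$. A method that only decreases $\beta$ does not follow such reversals. We now remove them, at the price of a second nonconvex variable. In the plane, local minima can pass around one another without meeting, and their positions can store a computation.

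The following lemma is due to Barrington [2] and Cai and Furst [7]. We include its short proof.

**Lemma 5.1** *There is a sequence of at most $5^m$ permutations of $\{1,\dots,5\}$, any term of which can be computed from $\Psi$ in polynomial time, whose product is $(1\,2\,3\,4\,5)$ if $\Psi$ is true and the identity otherwise.*

**Proof** Products are read from left to right. Every 5-cycle is a commutator of two 5-cycles [2]. For a node $A$ and a 5-cycle $\sigma$, we define a word $P(A,\sigma)$ whose product is $\sigma$ if $A$ is true and the identity otherwise. For a leaf, one letter suffices. If $A$ has children $A_0$ and $A_1$, choose 5-cycles with $\sigma_0\sigma_1\sigma_0^{-1}\sigma_1^{-1}=\sigma^{-1}$, and put

$$P(A,\sigma)=P(A_0,\sigma_0)\,P(A_1,\sigma_1)\,P(A_0,\sigma_0^{-1})\,P(A_1,\sigma_1^{-1})\,\sigma.$$

Its product is the identity if both children are true, and $\sigma$ otherwise. A letter is found by descending the tree. ◻

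We also need to approximate one fixed smooth function. The proof is in Appendix 2.

**Lemma 5.2** *Let $\Phi(v,\theta)$ be infinitely differentiable, and let $\zeta>0$. There is a spline potential $V$ such that, for all sufficiently small $\eta>0$, everywhere on the unit cube,*

$$\|\nabla_vV-\nabla_v\Phi\|_2\le\zeta,\qquad\|V''_\eta-\nabla^2_{vv}\Phi\|_2\le\zeta.$$

**Theorem 5.1** *There is an absolute constant $\kappa$ with the following property. Let $d$ satisfy (A1)–(A3). There is a polynomial time algorithm that maps $\Psi$ to an MCP (1) with rational data and $F(x)=D(Qx+q)$, where $Q$ is symmetric and $D$ is positive diagonal, such that the following hold.*

*(1) $Q$ has at most two negative eigenvalues.*

*(2) The MCP has exactly three solutions $x^+,x^0,x^-$, and the algorithm outputs them.*

*(3) The smoothing path is the graph of a $C^1$ function $x(\beta)$ on $(0,\infty)$.*

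*(4) At every point of the path, positive scalings of the rows and columns turn $J$ into a symmetric positive definite matrix with condition number at most $\kappa$.*

*(5) The path ends at $x^+$ if $\Psi$ is true, and at $x^-$ if $\Psi$ is false.*

*If $\mu_3<\infty$, one can take $D=I$.*

**Proof** *A fixed list of functions.* Let $p_i=(i/6,1/2)$ for $i=1,\dots,5$. For each permutation $\pi$, choose a continuous motion of five distinct points in the open unit square that takes each $p_i$ to $p_{\pi(i)}$. For example, compose half turns of neighboring pairs.

Choose $\rho>0$ so that, during all these motions, the closed discs of radius $4\rho$ about the five points are disjoint and lie in the square. Divide all motions into the same number of steps, so that no point moves more than $\rho$ in a step.

Only finitely many five-point sets occur. For each of them choose a smooth function that equals $\frac12\|v-\bar v\|_2^2$ within distance $3\rho$ of each of its points $\bar v$. Add to this list

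$$\Phi_{\rm in}(v)=\tfrac12\|v-p_1\|_2^2,\qquad\Phi_{\rm out}(v)=\varphi(v_1)+\tfrac12(v_2-\tfrac12)^2.$$

Here $\varphi$ is smooth and equals $\frac12(v_1-i/6)^2$ within $3\rho$ of $i/6$, for $i=1,2$. Its derivative has exactly three zeros in $[0,1]$, all simple.

Number the functions of the list $\Phi_1,\dots,\Phi_r$, and put $\Phi(v,\theta)=\sum_i\theta_i\Phi_i(v)$. Take a small $\zeta>0$, then $V$ from Lemma 5.2, and then a small rational $\eta$. None of these choices depends on $\Psi$ or on $d$.

*The script.* Each $\theta^\tau$ is a unit vector, which selects one function of the list. The script begins with $\Phi_{\rm in}$ and then the function for $\{p_1,\dots,p_5\}$. It continues through the steps of the motions prescribed by Lemma 5.1. It finishes with $\Phi_{\rm out}$, repeated until $T$ is a power of two. Each $\theta^\tau$ is computable in polynomial time, because every motion begins and ends with the same unordered set. Apply Section 3 with $k=2$. Assertion (1) follows from Proposition 3.1(1).

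*The solutions.* The gradient of $\Phi_{\rm out}$ has three zeros in the square, all nondegenerate, and it points strictly outward on the boundary. By Lemma 5.2, with $\eta\to0$, the difference $\nabla_vV(\cdot,\theta^T)-\nabla\Phi_{\rm out}$ has size and Lipschitz constant at most $\zeta$.

For small $\zeta$, all KKT points of $V(\cdot,\theta^T)$ therefore lie near these three zeros. The contraction principle gives exactly one near each. They are rational, being isolated solutions of a rational piecewise linear system. Let $x^-$, $x^+$ and $x^0$ correspond to the points near $p_1$, near $p_2$ and near the third zero. Proposition 3.1(4) gives (2).

*A moving minimum.* Follow the point that starts at $p_1$ through the motions, and let $\bar v^\tau$ be its position at step $\tau$. It finishes at $p_2$ if $\Psi$ is true, and at $p_1$ otherwise. The function selected at step $\tau$ equals $\frac12\|v-\bar v^\tau\|_2^2$ within $3\rho$ of $\bar v^\tau$.

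With $\lambda$ as in Lemma 3.1, put $\bar v(t)=(1-\lambda)\bar v^\tau+\lambda\bar v^{\tau+1}$. This is continuous in $t$, and

$$\nabla_v\Phi(v,\theta(t))=v-\bar v(t),\qquad\nabla^2_{vv}\Phi(v,\theta(t))=I \tag{16}$$

whenever $\|v-\bar v(t)\|_2\le2\rho$. For $t\ge1/4$, (16) holds for all $v$.

Suppose that $(x,\beta)\in Z$, that $\beta\le\beta_1$, and that (16) holds at this point. By Proposition 3.1(3) and Lemma 5.2, each $v_i$ is $(\eta+\zeta)$-stationary for $v_i-\bar v_i(t)$. By (13),

$$\|v-\bar v(t)\|_2\le2(\eta+\zeta)<\rho.$$

This has two consequences. No point of $Z$ with $\beta\le\beta_1$ satisfies $\rho\le\|v-\bar v(t)\|_2\le2\rho$. Also, by Proposition 3.1(2), every point of $Z$ with $\beta=\beta_1$ satisfies $\|v-\bar v(t)\|_2<\rho$. Hence

$$U=\{(x,\beta)\in Z:\ \beta\ge\beta_1\ \text{ or }\ \|v-\bar v(t)\|_2\le\rho\}$$

is open and closed in $Z$.

*Regularity.* At every point of $U$, (16) holds. If $\beta\le S_1^2$, then $\|\theta-\theta(t)\|_\infty\le\eta$. Since $\Phi$ is fixed, Lemma 5.2 then gives $V''_\eta(v,\theta)\succeq\frac12I$ for small $\zeta$ and $\eta$. So Proposition 3.2 applies at every point of $U$. Its constant $\kappa$ is absolute, because $V$ is fixed.

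In particular, $J$ is nonsingular on $U$. By the implicit function theorem, $U$ is locally a $C^1$ graph over $\beta$. The part of $U$ over a compact interval is compact, so the projection $U\to(0,\infty)$ is a covering map. It has one point over each large $\beta$, and therefore one point over every $\beta$. Thus $U=\mathcal P$, which proves (3) and (4).

Finally, an accumulation point at $\beta=0$ is a solution with $\|v-\bar v^T\|_2\le\rho$. The only such solution is $x^+$ if $\Psi$ is true, and $x^-$ otherwise. This proves (5). ◻

Equation (3) for these problems is the stationarity condition for the quadratic objective plus a separable convex function. By (4), every $x(\beta)$ is a strict local minimizer of this sum. The path thus continues a single local minimum, which never degenerates, from a convex problem to the given one.

## 6 Relation to the Interior Point Method

Let $d$ be even. Then $\hat p(z,\beta)-\hat p(-z,\beta)=z$, and the last equation of (2) is equivalent to $b=\hat p(b-(u-x),\beta)$. After $a$ is eliminated, (2) becomes

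$$X=\hat p\big(X-(\tilde MX+\tilde q),\beta\big),\qquad X=\begin{bmatrix}x\\b\end{bmatrix},\quad\tilde M=\begin{bmatrix}DQ&I\\-I&0\end{bmatrix},\quad\tilde q=\begin{bmatrix}Dq\\u\end{bmatrix}. \tag{17}$$

This is the smoothing, in Section 3 of [9], of the linear complementarity problem (LCP) $0\le X\perp\tilde MX+\tilde q\ge0$. For the density $d(z)=2(z^2+4)^{-3/2}$, it reads

$$X>0,\qquad X_i(\tilde MX+\tilde q)_i=\beta^2\ \text{ for all } i.$$

These are the equations of the central path. For the LCPs (17), each path is again the component of the solution set that contains the unique solution for large $\beta$.

**Corollary 6.1** *For LCPs of the form (17) with exactly three solutions, all given, it is PSPACE-hard to decide at which solution the central path ends. This holds when $\tilde M+\tilde M^T$ has at most two negative eigenvalues. With at most three, it holds even when the path is a $C^1$ graph over $\beta$. For the path of the logistic density the same statements hold with the bounds one and two.*

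**Proof** Solutions of the LCP correspond to those of the MCP through $b=(-F(x))_+$. If $x$ converges along the path, then for each $i$ one of $a_i,b_i$ tends to zero by Lemma 2.1. So $b$ converges as well.

The matrix $\tilde M+\tilde M^T$ has as many negative eigenvalues as $DQ+QD$. In the scaled version, $D$ is a multiple of the identity on the $(y,w)$ variables, and $Q$ is positive definite on them. The number of negative eigenvalues is therefore at most $k+1$. In the symmetric version it is at most $k$. The logistic density is even and has a finite third moment. Now apply Theorems 4.1 and 5.1. ◻

The density of the central path has $\psi(r)=1/r$. With $D=I$, (11) would give $\gamma_i(s)=\beta^2/s$ for every choice of $u_i$. Rescaling the variables then cannot weaken the smoothing of one variable relative to another. This is why our proof needs the row scaling for this density.

## 7 Conclusion

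For every density satisfying (A1)–(A3), the solution selected by smoothing cannot be computed in polynomial time unless P = PSPACE. This remains true when the nonconvexity has rank one and all solutions are known. With rank two, it remains true when the path has no turning points and its Newton matrices are well conditioned after diagonal scaling.

These are worst case statements about the path and the neighborhood in Theorem 4.1. They give no lower bound for an algorithm that may leave the path and accept another solution, as the algorithm of [9] may. We do not know whether Theorem 5.1 holds with one negative eigenvalue, or whether the theorems hold for the central path with $D=I$.

## Appendix 1

**Proof of Lemma 3.1** We use the standard extraction of binary digits by piecewise linear gates, as in [11]. A gate is a step of the form (6). The first gate computes $s/T=\langle2-8t\rangle$.

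Suppose that $\sigma$ is within $3/8$ of an integer in $[0,2^{j+1})$. The binary digit of that integer in position $j$ is

$$e=\langle4(\sigma-2^j)+\tfrac52\rangle.$$

Replacing $\sigma$ by $\sigma-2^je$ and repeating gives all its digits. On Boolean inputs, $\langle2-e-e'\rangle$ is a NAND gate, so the circuit of the script can be simulated.

Apply this procedure to $s/2$ and to $(s-1)/2$. We obtain vectors $\theta',\theta''\in[0,1]^r$ with the following properties. If $s$ is within $3/4$ of an even $\tau$, then $\theta'=\theta^\tau$. If $s$ is within $3/4$ of an odd $\tau$, then $\theta''=\theta^\tau$.

Iterating the tent map $\sigma\mapsto2\sigma-4\langle\sigma-\frac12\rangle$ exactly $\log_2T$ times on $s/T$ gives the distance $\Delta$ from $s$ to the even integers. Put

$$\lambda_0=\langle3\Delta-1\rangle,\qquad\bar\theta=\langle\theta'-\lambda_0\rangle+\langle\theta''-1+\lambda_0\rangle.$$

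If $\lambda_0<1$, then $\Delta<2/3$. In that case $\theta'$ is the script entry at the nearest even integer, and the first term equals $(1-\lambda_0)\theta'$. If $\lambda_0=1$, the first term vanishes whatever $\theta'$ is. The second term behaves in the same way, with the nearest odd integer. Hence $\bar\theta$ interpolates between consecutive entries of the script.

Finally, put $\theta=\langle3\bar\theta-1\rangle$. Since $\langle3(1-\lambda_0)-1\rangle=1-\langle3\lambda_0-1\rangle$, this is again such an interpolation, which proves (1). At $t=0$ we have $\bar\theta=\theta^T$, which proves (2). ◻

## Appendix 2

**Proof of Lemma 5.2** We use the usual argument for ridge functions [18]. Polynomials with rational coefficients are dense in $C^2$ on the cube, so we may assume that $\Phi$ is one. By polarization,

$$\Phi=\sum_i\varphi_i(\lambda_i(v,\theta)),$$

with finitely many nonzero rational linear forms $\lambda_i$ and univariate rational polynomials $\varphi_i$.

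On an interval containing the range of $\lambda_i$, replace $\varphi_i''$ by a step function with rational knots and values and with mesh $h$. Its error and its jumps are $O(h)$. Integrate twice, keeping the value and slope of $\varphi_i$ at the left end. The sum of the resulting functions is a spline potential $V$, with one term of (7) for each nonzero jump. Its gradient differs from that of $\Phi$ by $O(h)$. So does the Hessian formed from the step functions.

Fix $h$ and let $\eta$ be small. At any point, for each $i$, at most one of the associated functions $\ell_j$ satisfies $|\ell_j|<\eta$. So (8) differs from the $v$ block of that Hessian by at most one jump for each $i$, plus a term that tends to zero uniformly with $\eta$. The total error is $O(h)$ for small $\eta$. Choosing $h$ small proves the lemma. ◻
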